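# Strong Stability in the Student-Project Allocation Problem with Ties: NP-Completeness, a Capacity Dichotomy, and a Faster Algorithm for Tractable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strong stability in the *Student-Project Allocation problem with lecturer preferences over Students with Ties* (SPA-ST). Olaosebikan and Manlove stated that a student-optimal strongly stable matching can be found in $O(m^2)$ time whenever a strongly stable matching exists, where $m$ is the number of acceptable pairs. We show that this statement is false and determine the complexity of the problem. Under their definition, deciding existence is NP-complete, even with one lecturer whose list is strict. We give an $O(2^k nm)$ algorithm that finds a largest strongly stable matching or reports that there is none. Here $n$ is the number of students, and $k$ is at most the number of entries in the students' lists that are tied with another project of the same lecturer. For every choice of upper bounds on the capacities, with or without ties in the lecturers' lists, we show that the problem is either solvable in $O(nm)$ time or NP-complete. Under Kamiyama's slightly stricter definition of strong stability, our algorithm solves every instance in $O(nm)$ time, and any matching it returns is student-optimal.

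## 1 Introduction

In the *Student-Project Allocation problem*, students rank projects, each project is offered by one lecturer, and both projects and lecturers have capacities. We study the model in which each lecturer ranks the students interested in her projects. For strict lists, Abraham *et al.* [1] showed that a stable matching can be found in linear time. Allowing ties gives the problem SPA-ST. It contains the *Hospitals/Residents problem with Ties* (HRT), in which each lecturer offers one project.

With ties there are three notions of stability, due to Irving [7]. They differ in which deviations by a student and a lecturer are ruled out:

1. *weak stability* rules out those that benefit both;
2. *strong stability* rules out those that benefit one and harm neither;
3. *super-stability* rules out those that harm neither.

We call an instance *solvable* if it has a strongly stable matching. Throughout, $n$ is the number of students and $m\ge n$ is the number of acceptable (student, project) pairs.

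**Existing results in SPA-ST.** A weakly stable matching is obtained by breaking ties and applying [1], and super-stability can be decided in linear time [12]. Olaosebikan and Manlove [13] defined strong stability for SPA-ST. Their main result [13, Theorem 1] states that solvability can be decided in $O(m^2)$ time. It also states that the matching found is *student-optimal*, meaning that no student does better in any strongly stable matching.

**Motivation.** A student may well be indifferent between two projects of the same lecturer. This cannot happen in HRT. The definition in [13] treats it in a natural way: moving the student to a free place on the other project benefits nobody, so it is not a deviation. We show that this provision changes the complexity of the problem. It is therefore necessary to ask which instances can be solved efficiently.

**Related work.** Irving [7] gave the first algorithm for strong stability in the one-to-one setting, and Irving *et al.* [8] gave an $O(m^2)$ algorithm for HRT. With $N$ agents, Kavitha *et al.* [10] obtained $O(Nm)$ time in the one-to-one setting, and Kunysz [11] obtained that bound with capacities. These models have only one level of capacities.

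The closest later work is by Kamiyama [9], who gave a polynomial-time algorithm under a matroid constraint. It uses matroid intersection and submodular minimisation inside two nested loops of $O(m)$ iterations each. His model includes the capacities of SPA-ST but, as he notes, his blocking pairs differ slightly from those of [13].

Cseh and Heeger [3] showed that strong stability is NP-complete when the input designates *free* pairs that cannot block. They solved that problem by enumerating subsets of the free pairs. We borrow the idea of this enumeration. In SPA-ST, however, no pair is free in advance, and the exemption depends on the matching.

**Our contribution.** We first show, with four students, that a solvable instance need not have a student-optimal strongly stable matching. The algorithm of [13] declares this instance unsolvable. Thus [13, Theorem 1] is false as stated. We replace it with the following results.

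- Deciding solvability is NP-complete under severe restrictions (Theorem 1). We also prove hardness for the relaxed definition discussed in [13, Sect. 3], for which finding a largest strongly stable matching was conjectured there to be NP-hard.
- Every instance can be solved in $O(2^k nm)$ time, for a parameter $k$ defined in Sect. 4.1 (Theorem 2). When $k=0$, the conclusions of [13, Theorem 1] hold with $O(nm)$ in place of $O(m^2)$. This includes all instances in which no student ties two projects of one lecturer. It also includes all instances with strict lecturer lists and unit project capacities.
- Under Kamiyama's definition, the same conclusions hold in $O(nm)$ time for every instance of SPA-ST (Theorem 3).

In particular, we obtain the following classification (Corollary 1). Here $c\le d$ are upper bounds on the project and lecturer capacities, and students may have ties.

| Lecturers' lists | $O(nm)$ time | NP-complete |
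|---|---|---|
| strict | $c=1$ or $d\le2$ | $c\ge2$ and $d\ge3$ |
| ties allowed | $d=1$ | $d\ge2$ |

Sect. 2 contains the definitions, and Sect. 3 the counterexample and hardness results. Sect. 4 presents the algorithm, an example execution and the proofs. Sect. 5 lists open problems.

## 2 Preliminary definitions

### 2.1 Formal definition of SPA-ST

An instance consists of students, projects and lecturers. Lecturer $l$ offers a set $P_l$ of projects, and these sets partition the projects. Each student ranks her *acceptable* projects in a sequence of ties, possibly of length one. Each lecturer similarly ranks the students who find one of her projects acceptable. We write ties in round brackets. We discard any student, project or lecturer that is involved in no acceptable pair.

Project $p$ and lecturer $l$ have positive integer capacities $c_p$ and $d_l$. By convention, an input instance satisfies $\max_{p\in P_l}c_p\le d_l\le\sum_{p\in P_l}c_p$.

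A *pair* always means an acceptable pair $e=(s,p)$, and its lecturer is the one who offers $p$. A *matching* $M$ is a set of pairs that gives each student at most one project, each project $p$ at most $c_p$ students, and each lecturer $l$ at most $d_l$ students. We write $M(s)$, $M(p)$ and $M(l)$ for the respective assignees. A project or lecturer is *full* if its capacity is attained, and *undersubscribed* otherwise.

**Definition 1 (strong stability [13, Definition 3]).** A pair $(s,p)\notin M$ with lecturer $l$ *blocks* $M$ in either of two cases.

1. Student $s$ is unassigned or prefers $p$ to $M(s)$, and one of the following holds:
   - (i) $p$ and $l$ are undersubscribed;
   - (ii) $p$ is undersubscribed, $l$ is full, and either $s\in M(l)$ or $l$ ranks $s$ at least as high as some student in $M(l)$;
   - (iii) $p$ is full, and $l$ ranks $s$ at least as high as some student in $M(p)$.
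2. Student $s$ is indifferent between $p$ and $M(s)$, and one of the following holds:
   - (i) $p$ and $l$ are undersubscribed, and $s\notin M(l)$;
   - (ii) $p$ is undersubscribed, $l$ is full, $s\notin M(l)$, and $l$ prefers $s$ to some student in $M(l)$;
   - (iii) $p$ is full, and $l$ prefers $s$ to some student in $M(p)$.

A matching is *strongly stable* if no pair blocks it.

We also consider two variants. Removing "$s\notin M(l)$" from 2(i) and 2(ii) gives Kamiyama's definition [9] for the matroid defined by the project and lecturer capacities. We call the resulting matchings *matroid-stable*. Adding "$s\notin M(l)$" to 2(iii) instead gives the *relaxed definition*, which formalises the suggestion in [13, Sect. 3].

### 2.2 Bundles, levels and priorities

The *rank* $w(e)\in\{1,\dots,n\}$ of $e=(s,p)$ is the index of the tie containing $s$ on the lecturer's list. A *bundle* is a maximal set of pairs with the same student and lecturer, whose projects lie in one tie of the student's list. The pairs of a bundle $B$ have a common rank $w(B)$.

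A *level vector* $\lambda$ gives each student $s$ a value in $\{1,\dots,\tau_s+1\}$, where $\tau_s$ is the number of ties on her list. She is *active* if $\lambda(s)\le\tau_s$. A pair $(s,p)$ is *current* if $p$ lies in tie number $\lambda(s)$, and *passed* if $p$ lies in an earlier tie. In both cases the pair is *demanded*, and its *priority* is

$$\pi(e)=\begin{cases}w(e)&\text{if $e$ is current,}\\ w(e)-\tfrac12&\text{if $e$ is passed.}\end{cases}$$

A matching $M$ has a level vector $\lambda_M$, which points to the tie containing $M(s)$, or equals $\tau_s+1$ if $s$ is unassigned.

The variable $t$ ranges over $\{0,\frac12,1,\dots,n\}$. Let $M_t(p)$ and $M_t(l)$ be the numbers of pairs of $M$ of rank at most $t$ at $p$ and at $l$. Let $e=(s,p)\notin M$ have lecturer $l$ and be demanded under $\lambda_M$. We say that $e$ is

- *covered* if $M_{\pi(e)}(p)=c_p$ or $M_{\pi(e)}(l)=d_l$;
- *excused* if its bundle meets $M$ and $p$ is undersubscribed.

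**Lemma 1.** *A pair outside $M$ blocks $M$ if and only if it is demanded under $\lambda_M$ and is neither covered nor excused. Moreover, $M$ is matroid-stable if and only if every demanded pair outside $M$ is covered.*

*Proof.* Case 1 of Definition 1 concerns exactly the passed pairs, which are never excused. Its three conditions all fail precisely when $p$ or $l$ is filled by students whom $l$ prefers to $s$. This says that the pair is covered.

Case 2 concerns exactly the current pairs. If $s\notin M(l)$, its conditions all fail precisely when $p$ or $l$ is filled by students ranked at least as high as $s$. Again this says that the pair is covered. For matroid-stability, the same reasoning applies when $s\in M(l)$.

Finally, a current pair has $s\in M(l)$ exactly when its bundle meets $M$. Under Definition 1, only 2(iii) can then apply. It fails precisely when $p$ is undersubscribed or the pair is covered. ∎

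Under the relaxed definition, a pair whose bundle meets $M$ never blocks, and all other pairs behave as in Lemma 1.

## 3 Consequences of the strong stability definition

### 3.1 A solvable instance with no student-optimal solution

| Student preferences | Lecturer preferences and capacities |
|---|---|
| $s_1$: $(p\ \ p')$ | $l$: $s_1\ \ s_2\ \ u\ \ v$ |
| $s_2$: $(p\ \ p')$ | $l$ offers $p,p'$ |
| $u$: $p$ | $c_p=c_{p'}=2$ |
| $v$: $p'$ | $d_l=3$ |

*Fig. 1. The instance $I_1$.*

**Lemma 2.** *The instance $I_1$ has exactly two strongly stable matchings,*
$$\{(s_1,p),(s_2,p),(v,p')\}\quad\text{and}\quad\{(s_1,p'),(s_2,p'),(u,p)\}.$$
*The same holds if $d_l=4$.*

*Proof.* In a strongly stable matching both $s_1$ and $s_2$ are assigned, since no pair of priority at most $3/2$ can be covered.

Suppose that they have different projects. If $u$ is assigned to $p$, then $p$ is full, and whichever of $s_1,s_2$ has $p'$ blocks with $p$. If $u$ is not assigned to $p$, then $(u,p)$ blocks, because $M_{5/2}(p)=1$ and $M_{5/2}(l)=2$.

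Hence $s_1$ and $s_2$ fill one project. The student among $u,v$ who lists the other project must receive it, as otherwise that project and $l$ are both undersubscribed. In each of the two resulting matchings, the unused pairs of $s_1$ and $s_2$ are excused, and the pair of the unassigned student is covered. ∎

Neither matching is best for both $u$ and $v$, which contradicts [13, Theorem 1]. Furthermore, the algorithm of [13] deletes both $(u,p)$ and $(v,p')$ once $s_1$ and $s_2$ have applied. It therefore reports that $I_1$ is unsolvable.

The faulty step is Case 1 in the proof of [13, Lemma 5], where the pair asserted to block may be excused. Note also that removing $v$ from $I_1$ leaves strongly stable matchings of sizes two and three.

A similar choice arises with unit project capacities if lecturers have ties.

| Student preferences | Lecturer preferences and capacities |
|---|---|
| $s_1$: $(p_1\ \ p_2)$ | $l$: $(s_1\ \ s_3)\ \ u$ |
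| $s_2$: $(p_1'\ \ p_2')$ | $l'$: $(s_2\ \ s_3)\ \ v$ |
| $s_3$: $(p_1\ \ p_1')$ | $l$ offers $p_1,p_2,p_3$; $l'$ offers $p_1',p_2',p_3'$ |
| $u$: $p_3$ | all project capacities are $1$ |
| $v$: $p_3'$ | $d_l=d_{l'}=2$ |

*Fig. 2. The instance $I_2$.*

**Lemma 3.** *Every strongly stable matching of $I_2$ leaves exactly one of $u,v$ unassigned, and both outcomes occur. This also holds under the relaxed definition.*

*Proof.* A pair of priority $1/2$ is never covered, so $s_1,s_2,s_3$ are assigned. By symmetry, suppose that $s_3$ has $p_1$. Then $s_1$ has $p_2$, so $l$ is full and $u$ is unassigned. Student $v$ has $p_3'$, since otherwise $p_3'$ and $l'$ are undersubscribed.

Conversely, consider $\{(s_1,p_2),(s_2,p_1'),(s_3,p_1),(v,p_3')\}$. The pairs $(s_1,p_1)$, $(s_3,p_1')$ and $(u,p_3)$ are covered, and $(s_2,p_2')$ is excused. The other outcome is symmetric. ∎

### 3.2 NP-completeness

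**Theorem 1.** *Deciding whether an instance of SPA-ST is solvable is NP-complete in each of the following cases, even if every student lists at most two projects:*

- *(a) all lecturers' lists are strict, all $c_p\le2$, and all $d_l\le3$;*
- *(b) there is one lecturer, her list is strict, and all $c_p\le2$;*
- *(c) all $c_p=1$ and all $d_l=2$.*

*Case (c) is also NP-complete under the relaxed definition. In particular, finding a largest strongly stable matching is NP-hard under that definition.*

*Proof.* Membership in NP is clear. We reduce from 3-SAT with three literal occurrences in each clause.

**(a)** For each occurrence $o$ of a literal, take a copy of $I_1$, called a *switch*. Denote its students $u,v$ by $u_o,v_o$, and call them *exit students*. Each exit student will have a second choice outside the switch. She is *released* if she is not assigned to her first choice, and she then *visits* her second choice.

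An exit student demands her second choice exactly when she is released. Once the released students are fixed, we can therefore examine the gadgets separately. By Lemma 2, a switch without a blocking pair releases exactly one exit student, and either one can be chosen.

For positive integers $j,j'$, a *$(j,j')$-guard* consists of projects $q,q'$ of capacities $j,j'$, a lecturer of capacity $j+j'$ who offers them, and a student $s_0$ with list $(q\ q')$. The lecturer ranks $s_0$ first. She ranks the relevant exit students according to a fixed strict order in which each $u_o$ precedes $v_o$.

*Claim. The guard has an assignment without a blocking pair if and only if $q$ has fewer than $j$ visitors or $q'$ has fewer than $j'$ visitors.*

In such an assignment $s_0$ must be assigned, say to $q$. Then $q'$ is not full, since otherwise $(s_0,q')$ blocks. The lecturer is consequently not full either. So every visitor of $q'$ is assigned to it, and there are fewer than $j'$ of them.

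Conversely, suppose that $q'$ has fewer than $j'$ visitors. Assign them all to $q'$. Assign to $q$ the student $s_0$ and the best $j-1$ visitors of $q$, or all of them if there are fewer. Then $(s_0,q')$ is excused, and the pair of each rejected visitor is covered. This proves the claim.

For each variable $x$, create a $(1,1)$-guard with projects $q_x,q_{\bar x}$. If $o$ is an occurrence of $x$ or $\bar x$, the second choice of $u_o$ is $q_x$ or $q_{\bar x}$, respectively. For each clause, create a $(2,1)$-guard. Two of the clause's three students $v_o$ have its project of capacity two as their second choice, and the third has its other project.

By the claim, the instance is solvable if and only if we can release exactly one of $u_o,v_o$ for each $o$ so that

- (V) no variable has both a positive and a negative occurrence whose student $u_o$ is released;
- (C) no clause has all three of its students $v_o$ released.

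Given a satisfying assignment, release $u_o$ exactly when the literal of $o$ is true. Then (V) and (C) hold. Conversely, by (V) there is a truth assignment that makes the literal of $o$ true whenever $u_o$ is released. By (C), it satisfies every clause.

**(b)** Raise the capacity of each switch lecturer to four, as Lemma 2 allows. Every lecturer's capacity now equals the total capacity of her projects. A pair $e$ at $p$ is then covered if and only if $M_{\pi(e)}(p)=c_p$.

Merge all lecturers into one, adding their capacities. Her list starts with the non-exit students, each $s_1$ before the corresponding $s_2$, and continues with the exit students in the fixed order. The merger preserves the matchings, the bundles and the order of the students at each project. By Lemma 1, it preserves strong stability.

**(c)** Use copies of $I_2$ as switches, and keep the variable guards. For each clause, use a lecturer of capacity two with three unit projects. These are the second choices of the clause's three students $v_o$, whom the lecturer ranks in one tie. If all three are released, one is unassigned and blocks. Otherwise all visitors can be assigned, and nobody blocks. By Lemma 3, solvability is again equivalent to (V) and (C).

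For the relaxed definition, only the variable guards need to change. Add one student who lists only $q_x$ and one who lists only $q_{\bar x}$. The lecturer ranks $s_0$ first and everyone else in a single tie.

If $q_x$ has a visitor, then that visitor or the new student of $q_x$ is unassigned. Her pair has priority $3/2$, so it is covered only if $s_0$ has $q_x$. The same holds for $q_{\bar x}$, and (V) follows. Conversely, suppose that $q_{\bar x}$, say, has no visitor. Give it to its new student and give $q_x$ to $s_0$. No pair of this gadget blocks under the relaxed definition. ∎

In these reductions $m$ is linear in the number of clauses. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time subexponential in the number of clauses [6]. Under ETH, therefore, solvability cannot be decided in $2^{o(m)}$ time.

## 4 An algorithm for SPA-ST under strong stability

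The algorithm raises the students' levels until a certain network can carry one unit of flow from each active student. We define this network in Sect. 4.1 and describe the algorithm in Sect. 4.2. Sects. 4.3 and 4.4 compare it with earlier algorithms and give an example. The proofs are in Sect. 4.5.

### 4.1 Definitions relating to the algorithm

**Definition 2 (tame lecturer).** A lecturer $l$ is *tame* if at least one of the following holds:

- (T1) no student is indifferent between two projects in $P_l$;
- (T2) her list is strict, and $c_p\in\{1,d_l\}$ for all $p\in P_l$;
- (T3) $c_p=d_l$ for all $p\in P_l$.

Let $T$ be the union of the bundles of size at least two whose lecturers are not tame. Put $k=|T|$.

The main subroutine takes two sets as input. The first, $U$, is a set of lecturers who have strict lists and only unit-capacity projects. The second, $F$, is a set of pairs whose lecturers are outside $U$.

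**Definition 3 (solution).** A matching $M$ is a *$(U,F)$-solution* if

1. every pair in $F$ lies outside $M$ and is excused;
2. every other demanded pair outside $M$ is covered, or is excused and has its lecturer in $U$.

By Lemma 1, every solution is strongly stable, and the $(\emptyset,\emptyset)$-solutions are exactly the matroid-stable matchings.

A pair $(s,p)$ is *permitted* if it is outside $F$ and shares a bundle with every pair of $s$ in $F$. Put $\bar c_p=c_p-1$ if $p$ occurs in $F$, and $\bar c_p=c_p$ otherwise. A solution $M$ uses only permitted pairs and satisfies $|M(p)|\le\bar c_p$.

The remaining definitions depend on a level vector $\lambda$, which we show as a superscript when needed.

**Definition 4 (live bundle).** Let $l\in U$. A bundle *owns* $p\in P_l$ if it contains the demanded pair of smallest rank at $p$. This pair is unique, since the list of $l$ is strict. A bundle of $l$ is *live* if its pairs are current and it owns a project.

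For $p\in P_l$, let $\gamma(p)$ be the least priority of a demanded pair at $p$ that is not in a live bundle, or $\infty$ if there is none. In each live bundle, choose an owned project with least $\gamma$. The bundle's pair at that project is its *representative*.

A demanded pair is *counted* unless it lies in $F$ or is a non-representative member of a live bundle. Let $h_p(t)$ be the number of counted pairs at $p$ of priority at most $t$. For every lecturer $l$, put

$$g_l(t)=\sum_{p\in P_l}\min\{c_p,h_p(t)\}.$$

For $l\in U$, the choice of representatives gives

$$g_l(t)=\bigl|\{p\in P_l:\gamma(p)\le t\}\bigr|+\bigl|\{B\text{ live at }l:\ w(B)\le t,\ \gamma(p)>t\text{ for all $p$ owned by }B\}\bigr|.\tag{1}$$

We write $x^+=\max\{x,0\}$.

**Definition 5 (network).** The network $N(\lambda)$ has a sink and a node for each active student. For each pair with project $p$, lecturer $l\notin U$ and rank $w$, it has nodes $(p,w)$ and $(l,w)$. Its arcs are as follows.

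1. A *student arc* $s\to(p,w)$, of infinite capacity, for each permitted current pair $(s,p)$ of rank $w$ whose lecturer is outside $U$.
2. A *project arc* $(p,w)\to(l,w)$, where $p\in P_l$, of capacity $a(p,w)=\bigl(\bar c_p-h_p(w-\frac12)\bigr)^+$.
3. A *lecturer arc* from $(l,w)$ to the sink, of capacity $b(l,w)=\bigl(d_l-g_l(w-\frac12)\bigr)^+$.
4. A *direct arc* from $s$ to the sink, of infinite capacity, for each live bundle $B$ of $s$ at a lecturer $l\in U$, provided that $s$ does not occur in $F$ and $g_l(w(B)-\frac12)<d_l$. We identify this arc by its bundle.

A set of active students is *routable* if some flow sends one unit from each of them to the sink. All flows are taken to be integral. The vector $\lambda$ is *feasible* if the set of all active students is routable. A student is *critical* if she belongs to an inclusion-minimal set that is not routable.

A flow *induces* a set of pairs. A used student arc contributes its pair, and a used direct arc contributes the representative of its bundle. All these pairs are current, permitted and counted.

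### 4.2 Description of the algorithm

**Algorithm 1.** `Solve`$(U,F)$

```
1  λ(s) ← 1 for every student s
2  while λ is not feasible do
3      Z ← a non-empty set of critical students in N(λ)
4      λ(s) ← λ(s) + 1 for every s in Z
5  M ← the pairs induced by a flow routing all active students
6  if M is a (U,F)-solution then return M
7  else return "no (U,F)-solution exists"
```

The loop ends after at most $m$ iterations, because only active students advance.

To solve an instance, we first simplify its tame lecturers using Lemma 9. We let $U$ consist of the tame lecturers who then violate (T1), and we call `Solve`$(U,F)$ for every $F\subseteq T$. If all lecturers are tame, there is just one call.

### 4.3 Differences from earlier algorithms

Advancing a critical set goes back to Irving [7]. Splitting a lecturer's constraints by rank is a network counterpart of the matroid decomposition in [9], and our final counting argument follows the pattern of [8,9]. There are three main differences.

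1. Passed pairs continue to use up capacity, half a rank ahead of the current pairs of the same rank. This removes the outer loop of additional deletions used in [9,13].
2. A live bundle is counted through a single representative. This handles excused pairs at lecturers in $U$ without enumeration.
3. Capacities only decrease, and the flow can be repaired without creating residual arcs between existing nodes. Distance labels [2,5] can therefore be kept throughout, as in parametric maximum flow [4].

### 4.4 Example algorithm execution

| Student preferences | Lecturer preferences and capacities |
|---|---|
| $s_1$: $(p_1\ \ p_2)$ | $l_1$: $s_1\ \ s_2\ \ s_3$; offers $p_1,p_2$ |
| $s_2$: $p_1\ \ p_3$ | $l_2$: $s_2\ \ (s_3\ \ s_4)$; offers $p_3$ |
| $s_3$: $p_3\ \ p_2$ | all project capacities are $1$ |
| $s_4$: $p_3$ | $d_{l_1}=2$, $d_{l_2}=1$ |

*Fig. 3. The instance $I_3$.*

Both lecturers in $I_3$ are tame, and we take $U=\{l_1\}$ and $F=\emptyset$.

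*Iteration 1.* The bundle of $s_1$ owns $p_1$ and $p_2$, so $s_2$ has no outgoing arc. Students $s_3$ and $s_4$ compete for one unit of capacity at $(p_3,2)$. Thus $s_2,s_3,s_4$ are critical, and we advance them.

*Iteration 2.* Student $s_2$ can now be routed through $(p_3,1)$, and $s_4$ is inactive. Student $s_3$ has no outgoing arc, so she advances and becomes inactive.

The levels are now feasible. As $\gamma(p_1)=3/2$ and $\gamma(p_2)=5/2$, we obtain $M=\{(s_1,p_1),(s_2,p_3)\}$. The pair $(s_3,p_2)$ blocks $M$, and the algorithm reports that $I_3$ is unsolvable. If this pair is made unacceptable, the algorithm returns $M$.

### 4.5 Correctness of the algorithm

Fix $U$ and $F$. Level vectors are compared componentwise. We begin by recording how the network changes as levels rise.

**Lemma 4.** *Let $\lambda\le\mu$.*

- *(i) We have $g_l^\lambda(t)\le g_l^\mu(t)$ for all $l$ and $t$. If $s$ is active and $\lambda(s)=\mu(s)$, every arc leaving $s$ in $N(\mu)$ is present in $N(\lambda)$.*
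- *(ii) Let $0\le x\le a^\lambda(p,w)$. If at least $x$ students with arcs to $(p,w)$ in $N(\lambda)$ have a higher level in $\mu$, then $a^\mu(p,w)\le a^\lambda(p,w)-x$.*
- *(iii) Summing over the project arcs entering $(l,w)$,*
$$b^\mu(l,w)\le\Bigl(b^\lambda(l,w)-\sum_p\bigl(a^\lambda(p,w)-a^\mu(p,w)\bigr)\Bigr)^+.$$

*Proof.* (i) Demanded pairs remain demanded, and their priorities do not increase. For $l\notin U$ this gives $h_p^\lambda\le h_p^\mu$ for all $p\in P_l$, and hence $g_l^\lambda\le g_l^\mu$.

Let $l\in U$. A bundle that is demanded under $\lambda$ can lose projects but cannot gain any. If it is not live under $\lambda$, it is therefore not live under $\mu$. Thus $\gamma^\mu\le\gamma^\lambda$, and the first set in (1) can only grow.

Suppose that $B$ belongs to the second set in (1) under $\lambda$ but not under $\mu$. If $B$ is still live, it owns a project $p$ with $\gamma^\mu(p)\le t$, and it also owned $p$ under $\lambda$. If $B$ is no longer live, every project $p$ that it owned under $\lambda$ has $\gamma^\mu(p)\le w(B)\le t$. In both cases, a project owned by $B$ under $\lambda$ has joined the first set. Different bundles own different projects, so $g_l(t)$ does not decrease.

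The statement about arcs now follows from Definition 5.

(ii) The pairs of these $x$ students change priority from $w$ to $w-\frac12$. So $h_p(w-\frac12)$ increases by at least $x$.

(iii) Since $\bar c_p\le c_p$, the term $\min\{c_p,h_p(w-\frac12)\}$ increases by at least $a^\lambda(p,w)-a^\mu(p,w)$. No term of $g_l(w-\frac12)$ decreases, and the inequality follows. ∎

The next lemma shows that the algorithm never moves beyond a feasible vector.

**Lemma 5.** *If $\lambda\le\mu$, the vector $\mu$ is feasible, and $s$ is critical in $N(\lambda)$, then $\mu(s)>\lambda(s)$.*

*Proof.* Let $Y$ be a minimal non-routable set containing $s$. Let $Y_1$ consist of its students who have the same level in $\lambda$ and $\mu$, and let $Y_2=Y\setminus Y_1$. Suppose that $s\in Y_1$.

By minimality, some flow $f_2$ routes $Y_2$ in $N(\lambda)$. By feasibility, some flow $f_1$ routes $Y_1$ in $N(\mu)$. By Lemma 4(i), $f_1$ uses only arcs of $N(\lambda)$.

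If $f_2$ sends $x_p$ units along the project arc from $(p,w)$, Lemma 4(ii) gives $a^\mu(p,w)\le a^\lambda(p,w)-x_p$. Since $\sum_p x_p\le b^\lambda(l,w)$, Lemma 4(iii) gives $b^\mu(l,w)\le b^\lambda(l,w)-\sum_p x_p$. Hence $f_1+f_2$ routes $Y$ in $N(\lambda)$, a contradiction. ∎

The next two lemmas relate feasible vectors to solutions.

**Lemma 6.** *If $M$ is a $(U,F)$-solution, then $\lambda_M$ is feasible, and $\min\{d_l,g_l^{\lambda_M}(n)\}\le|M(l)|$ for every lecturer $l$.*

*Proof.* We work under $\lambda_M$ and prove that

$$M_t(l)<d_l\quad\Longrightarrow\quad g_l(t)\le M_t(l).\tag{2}$$

Taking $t=n$ gives the second assertion. Along the way we route the students of each lecturer.

*Case 1: $l\notin U$.* Assume that $M_t(l)<d_l$, and let $p\in P_l$. If $M_t(p)<c_p$, no pair at $p$ of priority at most $t$ is covered. Every such counted pair is therefore in $M$, so $h_p(t)\le M_t(p)$. Thus $\min\{c_p,h_p(t)\}\le M_t(p)$ for every $p\in P_l$, and (2) follows.

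Route each student of $M(l)$ along the student arc of her pair in $M$. Suppose that $(p,w)$ is used, and put $t=w-\frac12$. Then $M_t(l)<d_l$ and $M_t(p)<c_p$. The project arc carries at most $\bar c_p-M_t(p)\le a(p,w)$ units. The lecturer arc carries at most $d_l-M_t(l)\le b(l,w)$ units.

*Case 2: $l\in U$.* If $(s,p)\in M$ and $p\in P_l$, then the bundle of $(s,p)$ owns $p$. Indeed, a demanded pair at $p$ of smaller rank would be neither excused nor covered. In particular, every bundle of $l$ that meets $M$ is live.

Assume that $M_t(l)<d_l$. If $\gamma(p)\le t$, the pair attaining $\gamma(p)$ lies in a bundle that misses $M$. This pair is not excused, so it is covered, and $M_t(p)=1$.

Next let $B$ belong to the second set in (1). Suppose that $B$ misses $M$, and let $p$ be a project that it owns. The pair of $B$ at $p$ must be covered, so $M_{w(B)}(p)=1$. This is impossible, because all other demanded pairs at $p$ have larger rank. Hence $B$ contains a pair of $M$. Its project is owned by $B$, and so has $\gamma>t$.

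The members of the two sets in (1) thus correspond to distinct pairs of $M$ of rank at most $t$. This proves (2).

Finally, a student of rank $w$ in $M(l)$ does not occur in $F$, and $M_{w-1/2}(l)<d_l$. By (2), she has a direct arc. ∎

**Lemma 7.** *Suppose that a $(U,F)$-solution $M^*$ exists. Then the set $M$ in line 5 is a $(U,F)$-solution with $\lambda_M\le\lambda_{M^*}$. It assigns the same students as $M^*$, and $|M(l)|=|M^*(l)|$ for all $l$.*

*Proof.* Let $\lambda$ be the final level vector. By Lemmas 5 and 6, $\lambda\le\lambda_{M^*}$. The set $M$ contains one current pair for each active student, so $\lambda_M=\lambda$.

For an integer $w\ge1$, let $x_p$ be the number of pairs of $M$ of rank $w$ at $p$. Then

$$x_p\le h_p(w)-h_p(w-\tfrac12),\qquad x_p\le\bigl(\bar c_p-h_p(w-\tfrac12)\bigr)^+,\qquad \sum_{p\in P_l}x_p\le\bigl(d_l-g_l(w-\tfrac12)\bigr)^+.\tag{3}$$

The first inequality holds because the pairs of $M$ are current and counted. For $l\notin U$, the other two are capacity constraints. For $l\in U$, at most one pair of $M$ at $l$ has rank $w$. Its bundle owns its project $p$, so $h_p(w-\frac12)=0$, and its direct arc gives the third inequality.

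We use the following elementary fact: if $0\le x\le\beta-\alpha$ and $x\le(c-\alpha)^+$, then $x\le\min\{c,\beta\}-\min\{c,\alpha\}$. Applying it to (3) with $c=\bar c_p$ and with $c=c_p$, and summing over ranks, gives

$$|M(p)|\le\bar c_p\qquad\text{and}\qquad M_t(p)\le\min\{c_p,h_p(t)\}.\tag{4}$$

Summing over projects instead, with $c=c_p$, gives $\sum_{p\in P_l}x_p\le g_l(w)-g_l(w-\frac12)$. A further application with $c=d_l$ shows that

$$D_l(t)=\min\{d_l,g_l(t)\}-M_t(l)$$

does not decrease from $t=w-\frac12$ to $t=w$. It does not decrease from $w-1$ to $w-\frac12$ either, since $M_t(l)$ is unchanged there. As $D_l(0)=0$, we have $D_l\ge0$. In particular, $M$ is a matching.

By Lemmas 4(i) and 6,

$$|M(l)|\le\min\{d_l,g_l^\lambda(n)\}\le\min\{d_l,g_l^{\lambda_{M^*}}(n)\}\le|M^*(l)|.$$

On the other hand, every student assigned in $M^*$ is active under $\lambda$, and so is assigned in $M$. Hence equality holds throughout for every $l$, and the two matchings assign the same students. Also $D_l(n)=0$, so $D_l$ is identically zero.

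It remains to check the demanded pairs outside $M$ and the pairs in $F$.

*Counted pairs.* Let $e\notin M$ be counted, with project $p$, lecturer $l$ and priority $t$. If $g_l(t)\ge d_l$, then $M_t(l)=d_l$. Otherwise $M_t(l)=g_l(t)$, so the second inequality in (4) is tight for every project of $l$. The pair $e$ shows that $h_p(t)>M_t(p)$, whence $M_t(p)=c_p$. In both cases $e$ is covered.

*Other pairs in live bundles.* Let $e=(s,p)$ lie in a live bundle of rank $w$ with representative $(s,q)\ne e$. If $(s,q)\notin M$, then $(s,q)$ is covered, as just shown. Ownership gives $M_w(q)=0$, so $M_w(l)=d_l$ and $e$ is covered too.

If $(s,q)\in M$ and $p$ is empty, then $e$ is excused. If $p$ is occupied, its pair in $M$ is a representative, and so has the smallest rank among the demanded pairs at $p$. Then $e$ is covered.

*Pairs in $F$.* Let $(s,p)\in F$. Student $s$ is assigned in $M^*$, and hence in $M$. Her pair in $M$ is permitted, so it is another member of the bundle of $(s,p)$. By (4), $p$ is undersubscribed. Thus $(s,p)$ is excused. ∎

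We now bound the running time.

**Lemma 8.** *`Solve`$(U,F)$ can be implemented to run in $O(nm)$ time.*

*Proof.* We may assume that $d_l\le n+1$, since a lecturer of capacity greater than $n$ is never full. When a student advances, we delete her node and, if she remains active, create a new one. By Lemma 4(i), a student node gains no arcs after its creation. So only $O(m)$ nodes and arcs ever exist.

We maintain an integral *preflow*, initially zero. Each student has supply one, capacities are respected, and each non-sink node has non-negative *excess* (supply plus inflow minus outflow). A *residual arc* is an arc with spare capacity, or the reverse of an arc with positive flow. We ignore residual arcs leaving the sink. When no node has positive excess, all active students are routed and the loop ends.

*Searching.* Each node has an integer label $\delta$, initially zero. We maintain $\delta(\text{sink})=0$ and $\delta(y)\le\delta(z)+1$ for every residual arc $y\to z$. A residual arc is *admissible* if equality holds.

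The project arcs form disjoint stars, so a simple path has at most three consecutive project or lecturer nodes. A simple path to the sink with $j$ student nodes therefore has at most $4j+3$ arcs. Hence a node with label $\Lambda=4n+4$ cannot reach the sink.

Choose a node $y$ with positive excess. While $\delta(y)<\Lambda$, grow a path from $y$ along admissible arcs. If the path reaches the sink, send one unit along it and choose $y$ afresh. If its last node has no admissible outgoing arc, increase that node's label by one and remove the last arc of the path, if any. These steps preserve the label inequalities, and no label exceeds $\Lambda$.

*Finding critical students.* If $\delta(y)=\Lambda$, let $R$ be the set of nodes reachable from $y$ by residual arcs, and let $Z$ be the set of students in $R$. Tracing flow backwards from $y$ shows that $Z\ne\emptyset$.

We claim that each $s\in Z$ is critical. For the sake of the argument, keep augmenting until no node with positive excess can reach the sink. No augmenting path enters $R$. The resulting preflow delivers the maximum flow value, since it saturates the cut around the nodes that can reach the sink and sends nothing back across it.

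Now move one unit of excess from $y$ to $s$ inside $R$, so that $s$ has no outflow. Flow decomposition yields a routable set $Y$ of maximum size that omits $s$. Then $Y\cup\{s\}$ is not routable, and each of its minimal non-routable subsets contains $s$. This proves the claim.

Every project node in $R$ is the head of an arc from $Z$. Indeed, it was either reached along such an arc or has positive inflow, and any student supplying that inflow is in $R$. Using lists of residual arcs, we can thus find $R$ in time proportional to the number of current pairs of $Z$. These pairs become passed when $Z$ advances, so the total cost is $O(m)$.

*Repairing the preflow.* Advance $Z$, and use primes for the new values. Delete the old nodes of $Z$ and their arcs. On a project arc with flow $f$ and capacity $a$, set

$$f'=\begin{cases}0&\text{if its tail is in }R,\\ \min\{f,a'\}&\text{otherwise.}\end{cases}$$

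In both cases $f-f'\le a-a'$. In the first case this follows from Lemma 4(ii), because all inflow to the tail came from $Z$. In the second it follows from $f\le a$ and $a'\le a$. Project nodes outside $R$ keep their inflow, since every arc from $Z$ ends in $R$.

Consider a lecturer node whose outgoing arc has flow $\varphi$ and capacity $b$. Let $x$ be the total flow just removed from its incoming arcs, and set $\varphi'=\min\{b',(\varphi-x)^+\}$. By Lemma 4(iii), $b'\le(b-x)^+$. Hence

$$b'-\varphi'\le(b-x)^+-(\varphi-x)^+\le b-\varphi.$$

Finally, if a used direct arc disappears, return its unit to the student.

The result is a preflow in the new network. No surviving arc has gained flow or spare capacity. The only new residual arcs therefore leave new student nodes, whose labels are zero. So the label inequalities still hold.

*Cost of the searches.* There are $O(nm)$ label increases. For each value of its label, a node scans once through all arcs that can ever be incident with it, in both directions. A skipped arc cannot become admissible before that label increases. This is because labels never decrease, and a new residual arc out of an existing node is always the reverse of an admissible arc. Scanning thus takes $O(nm)$ time.

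Each step that extends the search path is either undone by a label increase or belongs to an augmenting path. The spare capacity of a lecturer arc starts at no more than $n+1$ and never increases. Each direct arc is used at most once. Hence there are $O(nm)$ augmentations.

A student arc carries at most one unit, and only augmentations change its flow while it exists. Between two forward uses it is therefore used backwards, which forces the student's label to increase by at least two. Each student arc is thus used $O(n)$ times. A path with $j$ student nodes uses $j$ student or direct arcs forwards and has length at most $4j+3$. So the augmenting paths have total length $O(nm)$.

*Maintaining the network.* Each pair becomes demanded at most once and becomes passed at most once. For $l\notin U$, each such event requires $O(n)$ updates to the tables $h_p$ and $g_l$ and to the capacities. The repair affects only arcs whose capacities change or which disappear.

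For $l\in U$, we use (1). For each project we store its owner and $\gamma$. For each bundle we store the number of projects it owns and, for each $t$, how many of them have $\gamma\le t$. An owner changes only when a pair becomes demanded. A bundle ceases to be live at most once. The value $\gamma(p)$ changes only when a pair at $p$ becomes demanded or passed, or when its bundle ceases to be live. This gives $O(m)$ events. After each one, the counters, $g_l$ and the direct arcs of $l$ can be updated in $O(n)$ time.

Representatives are needed only in line 5. Choosing them and performing the test in line 6 takes $O(nm)$ time. ∎

The last lemma brings tame lecturers into the required form. The resulting instance may violate the convention relating $c_p$ and $d_l$, which was not used in Lemma 1 or Lemmas 4–8.

**Lemma 9.** *In $O(nm)$ time, and without increasing $n$ or $m$, the tame lecturers can be modified so that each satisfies (T1) or has a strict list and only unit-capacity projects. Each strongly stable matching of either instance yields one of the other with the same level vector and the same lecturer for each assigned student.*

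*Proof.* Let $l$ satisfy (T2) or (T3). Replace each project $p\in P_l$ with $c_p=d_l$ by private unit-capacity copies, one for each student who lists $p$. The matchings correspond bijectively, because the constraint on $p$ was implied by that on $l$.

In both instances, a demanded pair $e\notin M$ at such a project is covered exactly when $M_{\pi(e)}(l)=d_l$. In both, it is excused exactly when its bundle meets $M$, since its student then occupies one of the $d_l$ places elsewhere. By Lemma 1, strong stability is preserved. This deals with (T2).

Under (T3), all projects of $l$ are now private. Keep one pair from each bundle, so that (T1) holds. Permuting the projects within a bundle is a symmetry of the instance, so any strongly stable matching can be made to use only kept pairs. Conversely, let $M$ be strongly stable after the deletion. A deleted pair is excused if the kept pair of its bundle is in $M$. Otherwise it blocks exactly when the kept pair does. So $M$ is strongly stable before the deletion too. ∎

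We can now state the main results.

**Theorem 2.** *Given an instance of SPA-ST, with $k$ as in Definition 2, one can compute in $O(2^k nm)$ time a list of at most $2^k$ strongly stable matchings with the following property. For every strongly stable matching $M^*$, some matching in the list*

- *assigns the same students as $M^*$;*
- *gives each of them a project at least as good as her project in $M^*$;*
- *gives each lecturer the same number of students as $M^*$.*

*In particular, within this time one can find a largest strongly stable matching or report that none exists. If all lecturers are tame, the time is $O(nm)$, any matching found is student-optimal, and all strongly stable matchings assign the same students.*

*Proof.* Apply Lemma 9, and let $U$ consist of the originally tame lecturers who still violate (T1). Run `Solve`$(U,F)$ for each $F\subseteq T$, and list the matchings returned. They are strongly stable by Lemma 1.

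Let $M^*$ be strongly stable. An excused pair lies in a bundle of size at least two, so it belongs to $T$ or has its lecturer in $U$. Hence $M^*$ is a $(U,F)$-solution when $F$ is the set of its excused pairs in $T$. Lemma 7 gives the three properties, and Lemma 8 gives the running time.

If all lecturers are tame, then $k=0$. The list has at most one member, which then has the three properties with respect to every $M^*$. ∎

Since $k\le m$, the remark after Theorem 1 shows that no algorithm decides solvability in $2^{o(k)}m^{O(1)}$ time unless ETH fails.

**Theorem 3.** *For every instance of SPA-ST, one can decide in $O(nm)$ time whether a matroid-stable matching exists. If so, one can find within the same time a matroid-stable matching in which each student does at least as well as in any other. All matroid-stable matchings assign the same students.*

*Proof.* Apply Lemmas 1, 7 and 8 with $U=F=\emptyset$. ∎

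**Corollary 1.** *Fix $1\le c\le d\le\infty$, and consider instances with all $c_p\le c$ and all $d_l\le d$.*

1. *If lecturers' lists are strict, solvability can be decided in $O(nm)$ time when $c=1$ or $d\le2$, and is NP-complete otherwise.*
2. *If lecturers' lists may contain ties, solvability can be decided in $O(nm)$ time when $d=1$, and is NP-complete otherwise.*

*Proof.* With strict lists, each of the conditions $c=1$ and $d\le2$ implies (T2) for every lecturer. The condition $d=1$ implies (T3). Theorem 2 applies in these cases. The remaining classes contain the instances of Theorem 1(a) and 1(c), respectively. ∎

## 5 Conclusion

Strong stability in SPA-ST is NP-complete, and the difficulty comes from students who tie projects of the same lecturer. Student-optimal solutions can be found in $O(nm)$ time, when they exist, if all lecturers are tame or if Kamiyama's definition is used.

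Two questions remain open. Our dichotomy uses upper bounds on capacities, and one could seek a finer classification by the exact capacities of each lecturer and her projects. It would also be interesting to know whether the problem is fixed-parameter tractable in the number of *students* who tie two projects of one lecturer.
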